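\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Radius-Free Coresets in\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for Wasserstein distributionally robust optimization (\textsf{WDRO}) is a small weighted subset of the data with nearly the same worst-case risk. The known construction needs a bounded parameter region, and its size depends on the data and on the radius of the Wasserstein ball. We determine when these restrictions can be removed for the standard linear models. The answer depends on whether the order $p$ of the Wasserstein distance exceeds the growth exponent $q$ of the loss. Consider $\ell_q$ regression on a box in $\R^d$ with Euclidean feature cost. If $p>q$, one sample of $\tilde O(d^{\max\{1,q/2\}}/\epsilon^2)$ points, drawn in $\tilde O(nd^2)$ time, preserves the worst-case risk for all parameters and all radii simultaneously. This matches the sampling bound for regression without robustness. If $p\le q$, the hypercube contains exponentially large datasets from which no point can be removed. SVM and logistic regression have the same threshold, at $p=1$. Finally, for $p>q$ and arbitrary convex supports and norms, we show that the optimal worst-case size is $\tilde\Theta(d^{(r+1)/2}/\epsilon^2)$, where $1/r=1/q-1/p$.
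\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (\textsf{WDRO}) trains a model against an adversary who may move the data \cite{EK18,BM19,GK23}. Let $\xi_1,\dots,\xi_n$ lie in a set $\Xi$, called the \textbf{support}, with a metric $\dd$. A mass vector $W=[w_1,\dots,w_n]$ is a nonnegative vector with sum one. It defines the distribution $\mathbb P_W=\sum_iw_i\delta_{\xi_i}$. For a loss $\ell\ge0$, an order $p\ge1$ and a radius $\sigma>0$, the \textbf{worst-case risk} of a parameter $\theta$ is
\[
R^W_{\sigma,p}(\theta)=\sup\big\{\E^{\mathbb Q}[\ell(\theta,\xi)]:\ \mathcal W_p(\mathbb Q,\mathbb P_W)\le\sigma\big\},
\]
where $\mathcal W_p$ is the $p$-Wasserstein distance between distributions on $\Xi$. We write $R_{\sigma,p}$ when $W$ is uniform. The convex programs that minimize $R_{\sigma,p}$ have variables and constraints for every data point, so one would like to discard most of the points first. Huang, Huang, Liu and Ding \cite{HHLD22} formalized this goal as follows.

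\begin{definition}[$\epsilon$-coreset]
A mass vector $W$ is an $\epsilon$-coreset if $R^W_{\sigma,p}(\theta)\in(1\pm\epsilon)R_{\sigma,p}(\theta)$ for all $\theta\in\Theta$. Its size is the number of its nonzero entries.
\end{definition}

They construct coresets for losses that are Lipschitz in $\theta$, by stratified sampling in the dual problem. Their size is $\tilde O(d/\epsilon^2)$ times the square of an instance-dependent factor. This factor involves the diameter of $\Theta$, the inverse of the smallest dual loss, and the length of an interval of multipliers, which grows like $\sigma^{-p}$. The guarantee therefore weakens when the model fits well or the radius is small. Small radii matter most for large datasets, since the radius is usually chosen to decrease with $n$.

Without robustness there is no such factor: every instance of $\ell_q$ regression has a coreset of size $\tilde O(d^{\max\{1,q/2\}}/\epsilon^2)$ for the whole parameter space \cite{BLM89,CP15}. We call a \textsf{WDRO} coreset \textbf{radius-free} if $\Theta$ is the whole space and the size bound does not involve $\sigma$. When $\Xi=\R^d$, the worst-case risk often has a closed form in terms of the empirical risk and a regularizer \cite{BKM19,SKE19}, and then ordinary coresets suffice. The difficulty arises when the support is restricted. The main such example in \cite{HHLD22} is the hypercube, where each point has its own room to move and its dual loss is the value of a convex program. We ask when radius-free coresets exist in this situation, and how small they can be.

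\subsection{Our Contribution}

The answer changes at $p=q$, as Table~\ref{tab} shows. For $p>q$ we write
\[
r=\frac{pq}{p-q},\qquad\text{that is,}\qquad\frac1r=\frac1q-\frac1p .
\]

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & $p>q$ & $p\le q$\\
\midrule
$\ell_q$ regression, box & $\tilde O(d^{\max\{1,q/2\}}/\epsilon^2)$ (Thm.~\ref{thm:box}) & $e^{\Omega(d)}$ (Thm.~\ref{thm:cube})\\
SVM and logistic ($q=1$), bounded box & $\tilde O(\mu^{2r+2}d/\epsilon^2)$ (Thm.~\ref{thm:class}) & $e^{\Omega(d)}$ with $\mu=1$ (Thm.~\ref{thm:cube})\\
$\ell_q$ regression, convex support & $\tilde\Theta(d^{(r+1)/2}/\epsilon^2)$ (Thms.~\ref{thm:convex}, \ref{thm:convexlow}) & $e^{\Omega(d)}$ (Thm.~\ref{thm:cube})\\
\bottomrule
\end{tabular}
\caption{Worst-case sizes of radius-free coresets. The first two rows use the Euclidean feature cost. The quantity $\mu$ is the complexity measure of \cite{MSSW18} for the unperturbed data.}
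\label{tab}
\end{table}

A short calculation suggests the threshold. Suppose that moving $\xi_i$ by a distance $u$ creates the loss $(N_iu)^q$. By H\"older's inequality, the best use of the budget yields $\sigma^q(\frac1n\sum_iN_i^r)^{q/r}$. For $p>q$ this is an average, which a sample may estimate. At $p=q$ it becomes a maximum over the data.

\textbf{-Above the threshold, robustness on a box is free.} We sample from a mixture of the Lewis weights and the uniform distribution. The algorithm does not use the radius or the box, and it never evaluates a dual loss. The main step is a structural lemma. Up to error $\delta$, the effect of the box on all $n$ points can be encoded in $\tilde O(\delta^{-2})$ bits, although the parameter has $d$ coordinates.

\textbf{-At and below the threshold, the radius must enter.} On $[0,1]^m$ a coreset can need $\min\{e^{\Omega(m)},\Omega((\sqrt m/\sigma)^p)\}$ points. This covers least squares with $p=2$, and the hypercube SVM with $p=1$ from \cite{HHLD22}. In these two models, no analysis can remove the polynomial dependence on $1/\sigma$ from a bound that is polynomial in the dimension.

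\textbf{-The threshold persists on general convex supports.} For $p>q$, radius-free coresets of polynomial size exist for every convex support and every norm. We find the exact worst-case exponent of $d$, which tends to infinity as $p\downarrow q$. For example, least squares with $p=4$ has exponent $1$ on boxes and $5/2$ on the worst convex support.

\subsection{Other Related Works}

Lewis weight sampling is developed in \cite{Lew78,BLM89,CP15}, with lower bounds in \cite{LWW21}. Logistic regression has no small coresets in general, which led to the parameter $\mu$ \cite{MSSW18}. Mai, Musco and Rao \cite{MMR21} combined Lewis weights with uniform sampling for non-robust classification. Coresets for regularized classification \cite{CIMPS19,AMOP26} have size polynomial in the inverse regularization strength, which plays the role of $1/\sigma$. Scenario reduction and clustering \cite{RSKW17,WBPS22} control the error through the distance from the data to their representatives.

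The closest work to Theorem~\ref{thm:convex} is that of Jambulapati, Lee, Liu and Sidford \cite{JLLS23}. For $1\le r\le2$ they sparsify sums of $r$-th powers of seminorms to $\tilde O(d^{2-1/r}/\epsilon^2)$ terms; see also \cite{JLLS24,MO23}. Our dual losses are neither homogeneous nor functions of one linear form, so those results do not apply directly. From \cite{JLLS23} we take the use of volume averages as scores, their combination with a bound on each term, and the packing argument with shifted log-concave measures. Our chaining follows \cite{BLM89}, and our structural lemma uses Maurey's empirical method \cite{Pis81}.

\section{Preliminaries}

Fix $p,q\in[1,\infty)$. Unless stated otherwise, $\Xi=\X\times\Y\subseteq\R^m\times\R$, $d=m+1$, and
\[
\dd\big((x,y),(x',y')\big)=\|x-x'\|_2+\tfrac\gamma2|y-y'|,\qquad\gamma>0 .
\]
A \textbf{box} is a product of closed intervals, which may be unbounded. We write $\theta=(\beta,\beta_0)\in\R^m\times\R$. The regression loss is $\ell(\theta,\xi)=|\ip\theta\xi|^q$, and $\beta_0=-1$ gives the usual residual. Our upper bounds hold for all $\theta\in\R^d$, while the regression lower bounds use only $\beta_0=-1$.

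Constants $C,c>0$ depend only on $p$ and $q$, and may change from line to line. The symbols $\tilde O$ and $\lesssim$ hide factors $C\log^Cn$. If a stated sample size exceeds $n$, we return the whole dataset. So in the upper bounds we may assume that $n\ge\max\{C,d,1/\epsilon\}$.

\begin{proposition}[Strong duality \cite{BM19,GK23}]\label{prop:dual}
For closed $\Xi$, continuous $\ell(\theta,\cdot)\ge0$ and $\sigma>0$,
\[
R^W_{\sigma,p}(\theta)=\inf_{\lambda>0}\{\lambda\sigma^p+H_W(\theta,\lambda)\},
\]
where $H_W=\sum_iw_ih_i$ and $h_i(\theta,\lambda)=\sup_{\zeta\in\Xi}\{\ell(\theta,\zeta)-\lambda\dd^p(\zeta,\xi_i)\}$.
\end{proposition}

We write $H$ for $H_W$ with uniform $W$. Note that $h_i(\theta,\lambda)\ge\ell(\theta,\xi_i)$. For regression, $h_i(t\theta,t^q\lambda)=t^qh_i(\theta,\lambda)$, and we put $f_i(\theta)=h_i(\theta,1)$, $F_W=\sum_iw_if_i$ and $F=\frac1n\sum_if_i$. Proofs not given in the main text are in Appendix~\ref{app}.

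\begin{claim}[Growth of the dual loss]\label{cl:growth}
Let $\Xi$ be convex, let $\dd$ come from any norm, and let $p>q$. Then $f_i$ is finite, even and convex, $f_i(0)=0$, and $f_i(t\theta)\le(2t)^rf_i(\theta)$ for $t\ge1$.
\end{claim}

For a box $\X$, define the \textbf{gain} at $x_i$ and its envelope by
\begin{align*}
g_i(\beta,u)&=\sup\{\ip\beta\Delta:\ x_i+\Delta\in\X,\ \|\Delta\|_2\le u\},\\
\bar g(\beta,u)&=\sup\{\ip\beta\Delta:\ \Delta\in\X-\X,\ \|\Delta\|_2\le u\}.
\end{align*}
Both are concave and nondecreasing in $u$, and vanish at $u=0$. In particular $\bar g(\beta,\tau u)\le\max\{1,u\}\,\bar g(\beta,\tau)$.

\begin{claim}[Every point can move]\label{cl:gain}
For every $i$, we have $g_i(\pm\beta,u)\le\bar g(\beta,u)\le g_i(\beta,u)+g_i(-\beta,u)$.
\end{claim}

\section{From Coresets to Partitions of the Dual Queries}

We use the dual coresets of \cite{HHLD22}, with no restriction on the queries.

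\begin{definition}[Global dual $\epsilon$-coreset]
A mass vector $W$ is a global dual $\epsilon$-coreset if $H_W(\theta,\lambda)\in(1\pm\epsilon)H(\theta,\lambda)$ for all $\theta\in\R^d$ and $\lambda>0$.
\end{definition}

By Proposition~\ref{prop:dual}, such a $W$ is an $\epsilon$-coreset for all radii simultaneously. For a single radius, less is needed.

\begin{lemma}[One radius]\label{lem:level}
In the setting of Claim~\ref{cl:growth}, let $\Xi$ be closed and $\epsilon\le1/3$. Suppose that $|F_W(\theta)-F(\theta)|\le\epsilon(\sigma^p+F(\theta))$ whenever $F(\theta)\le\sigma^p/\epsilon$. Then $W$ is a $3\epsilon$-coreset for the radius $\sigma$.
\end{lemma}

All our coresets are random samples. To \textbf{sample $M$ points from} a distribution $\pi$ on $[n]$, we draw $M$ independent indices, add $1/(Mn\pi_i)$ to $w_i$ for each draw of $i$, and divide $W$ by its total mass. The following condition is sufficient for a sample to succeed.

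\begin{definition}[Good distribution]\label{def:good}
Let $\mathcal H$ be a set of nonnegative vectors $h\in\R^n$ with $\frac1n\sum_ih_i\le1$. A distribution $\pi$ with all $\pi_i\ge1/(2n)$ is $K$-good for $\mathcal H$ if, for some $U_*\in[1,K]$:
\begin{enumerate}
\item[(i)] $h_i\le U_*n\pi_i$ for all $h\in\mathcal H$ and all $i$;
\item[(ii)] for all $U\in[1,U_*]$ and $\delta\in[1/n,1]$, the set $\mathcal H$ has a partition into at most $\exp(K/(U\delta^2))$ cells, such that any $h,h'$ in one cell satisfy
\[
|\min\{h_i,Un\pi_i\}-\min\{h_i',Un\pi_i\}|\le\delta Un\pi_i\quad\text{for all }i .
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\pi$ be $K$-good for $\mathcal H$, and sample $M$ points from $\pi$, where $CK\epsilon^{-2}\log^5n\le M\le n$. With probability at least $1-n^{-2}$, every $h\in\mathcal H$ satisfies $|\sum_iw_ih_i-\frac1n\sum_ih_i|\le\epsilon$.
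\end{lemma}

\section{The Construction of Dual Coresets on Boxes}

\subsection{The Construction Algorithm}

Let $E=\{(\ip\theta{\xi_i})_{i\le n}:\theta\in\R^d\}$ be the space of residual vectors. Let $\omega$ be its vector of $\ell_q$ Lewis weights, normalized to sum to one. Indices with $\omega_i=0$ vanish on $E$. The only property we use is the following \cite{Lew78,BLM89}: for $v\in E$, the vector $\tilde v_i=v_i/(n\omega_i)^{1/q}$ satisfies
\begin{equation}\label{eq:lewis}
\|\tilde v\|_\infty\le\sqrt d\,\|\tilde v\|_{L_2(\omega)} .
\end{equation}
A constant-factor approximation of $\omega$ can be computed in $\tilde O(nd^2)$ time \cite{CP15,FLPS22}.

\begin{algorithm}[h]
\caption{Global Dual Coreset}\label{alg}
\textbf{Input:} the data, the exponent $q$, and a sample size $M$.
\begin{enumerate}
\item Compute a distribution $\hat\omega$ with $\hat\omega_i\ge c\,\omega_i$ for all $i$.
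\item Set $\pi_i=\hat\omega_i/2+1/(2n)$.
\item Sample $M$ points from $\pi$.
\end{enumerate}
\textbf{Output:} the resulting mass vector $W$.
\end{algorithm}

\subsection{Theoretical Analysis}

Put $D_q=d^{\max\{1,q/2\}}$.

\begin{theorem}\label{thm:box}
Consider $\ell_q$ regression on a box $\X\times\Y$, with $p>q$. For $M=\tilde O(D_q/\epsilon^2)$, Algorithm~\ref{alg} returns a global dual $\epsilon$-coreset with probability at least $1-1/n$. On this event,
\[
R^W_{\sigma,p}(\theta)\in(1\pm\epsilon)R_{\sigma,p}(\theta)\qquad\text{for all }\theta\in\R^d\text{ and all }\sigma>0 .
\]
\end{theorem}

\begin{remark}
Letting $\sigma\to0$ shows that $W$ is also a coreset for ordinary $\ell_q$ regression. Hence the exponent of $d$ is optimal \cite{LWW21}.
\end{remark}

The dual loss of a point depends on its residual and on its gains. The residuals are handled by the classical entropy estimate of \cite{BLM89}, in the following form.

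\begin{lemma}[Residuals]\label{lem:res}
Let $\pi\ge c\,\omega$ and $B_E=\{v\in E:\frac1n\sum_i|v_i|^q\le1\}$. Then $|v_i|^q\le CD_qn\pi_i$ on $B_E$. For $1\le U=O(D_q)$ and $0<\delta\le1$, the set $B_E$ has a partition into $\exp(\tilde O(D_q)/(U\delta^2))$ cells, within which $|v_i-v_i'|\le\delta(Un\pi_i)^{1/q}$ for all $i$.
\end{lemma}

For the gains, a net in $\beta$ is too large. It has at least $e^{cd}$ elements, and at $U\approx D_q$ this would multiply $K$ by $d$. The next lemma avoids that loss.

\begin{lemma}[Gains]\label{lem:gain}
Let $0<\delta\le1$ and $\bar u\ge2$. The pairs $(\beta,\tau)\in\R^m\times(0,\infty)$ with $\bar g(\beta,\tau)\le4$ have a partition into $\exp(C\delta^{-2}\log^3(nm\bar u/\delta))$ cells, within which
\[
|g_i(\pm\beta,\tau u)-g_i(\pm\beta',\tau'u)|\le\delta\max\{1,u\}\qquad\text{for all }i\text{ and all }u\in[1/\bar u,\bar u].
\]
\end{lemma}

\begin{proof}
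For each integer $s$, the pair $(\pm\beta/(4\max\{1,2^s\}),2^s\tau)$ has envelope at most $1$. We can take the common refinement over both signs and $O(\log\bar u)$ values of $s$. So it suffices to treat pairs with $\bar g(\beta,\tau)\le1$, one sign, and $u\in[1/2,1]$, with error $O(\delta)$. On this interval $u\mapsto g_i(\beta,\tau u)$ is $2$-Lipschitz by concavity, so we may restrict $u$ to a grid of spacing $\delta$. We give each pair a short label that determines all these gains up to $O(\delta)$.

\emph{Step 1: a separable formula.} Let $a_j=\tau|\beta_j|$, and let $\tau l_j$ be the length of the $j$-th side. Let $\tau b_{ij}$ be the distance from $x_{ij}$ to the end of that side in the direction $\operatorname{sign}\beta_j$. Ignore the coordinates with $a_j=0$ or $l_j=0$. For fixed $i$ and $u$, the gain is
\[
G=\max\{\ip at:\ 0\le t_j\le b_{ij},\ \|t\|_2\le u\}\le1 .
\]
For $\nu>0$ let $\psi_{ij}(\nu)=\max_{0\le t\le b_{ij}}(a_jt-\nu t^2/2)$. The maximizer is $t_j(\nu)=\min\{b_{ij},a_j/\nu\}$. The function $Q(\nu)=\nu u^2/2+\sum_j\psi_{ij}(\nu)$ is at least $G$, and $Q'(\nu)=(u^2-\|t(\nu)\|_2^2)/2$. Let $\nu_*$ minimize $Q$ on $[\delta,\infty)$. Then $\|t(\nu_*)\|_2\le u$, with equality if $\nu_*>\delta$. Therefore
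\begin{equation}\label{eq:gap}
\ip a{t(\nu_*)}\le G\le Q(\nu_*)\le\ip a{t(\nu_*)}+\delta/2 .
\end{equation}
In particular $\nu_*\le12$.

\emph{Step 2: sampling coordinates.} Let $\bar t_j=\min\{a_j,l_j\}$ and $\rho_j=a_j\bar t_j$. If $\|\bar t\|_2>1$, then testing $\bar g(\beta,\tau)\le1$ with $\bar t/\|\bar t\|_2$ gives $\|\bar t\|_2^2\le\ip a{\bar t}\le\|\bar t\|_2$, a contradiction. So $\|\bar t\|_2\le1$, and hence $\sum_j\rho_j\le1$.

Draw a list $J$ of $k=\lceil C\delta^{-2}\log(n/\delta)\rceil$ independent coordinates with probabilities $\rho_j$. With the remaining probability, a draw is a dummy that contributes zero. Define
\[
\hat G=\min_{\nu\in\delta\mathbb Z\cap[\delta,13]}\Big\{\frac{\nu u^2}2+\frac1k\sum_{j\in J}\frac{\psi_{ij}(\nu)}{\rho_j}\Big\}.
\]
The summands can have large variance when $\nu<\nu_*$, so we compare them with truncated ones. For a grid value $\nu$, put $t=t(\max\{\nu,\nu_*\})$ and $Y_j=(a_jt_j-\nu t_j^2/2)/\rho_j$. Then $Y_j\le\psi_{ij}(\nu)/\rho_j$, with equality if $\nu\ge\nu_*$. We have $\|t\|_2\le1$, $\nu t_j\le a_j$ and $t_j\le l_j$, so
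\[
0\le Y_j\le\frac{t_j}{\min\{a_j,l_j\}}\le\frac1\delta,\qquad
\E Y^2\le\sum_j\frac{a_jt_j^2}{\min\{a_j,l_j\}}\le\|t\|_2^2+\ip at\le2 .
\]
By Bernstein's inequality and a union bound, there is a list $J$ on which the mean of $Y$ is within $\delta$ of $\E Y$ for all $O(n/\delta^2)$ triples $(i,u,\nu)$.

The quantity $\nu u^2/2+\E Y$ equals $Q(\nu)$ for $\nu\ge\nu_*$, and is at least $\ip a{t(\nu_*)}$ otherwise. By \eqref{eq:gap} it is always at least $G-\delta/2$. Since $Q'\le1/2$, it is at most $G+\delta$ at the first grid value $\nu\ge\nu_*$. Hence $|\hat G-G|\le2\delta$ for all $i$ and $u$.

\emph{Step 3: counting labels.} For each $j\in J$, round the array $(\psi_{ij}(\nu)/\rho_j)_{i,\nu}$ down to multiples of $\delta$. The label is the list of the $k$ rounded arrays. It determines every $\hat G$ up to $\delta$.

The entries of an array lie in $[0,1/\delta]$. They equal $A\,\psi(B\tau b_{ij},\nu)$, where
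\[
A=\frac{a_j^2}{\rho_j},\qquad B=\frac1{\tau a_j},\qquad
\psi(b,\nu)=\begin{cases}b-\nu b^2/2,&b\le1/\nu,\\ 1/(2\nu),&b>1/\nu.\end{cases}
\]
The numbers $\tau b_{ij}$ depend only on the data, on $j$ and on $\operatorname{sign}\beta_j$. Given $j$ and this sign, the rounded array is thus determined by the signs of $O(n/\delta^3)$ fixed polynomials of degree at most $3$ in $(A,B)$. Any $N$ such polynomials have $O(N^2)$ sign patterns \cite{PR93}. So there are at most $(nm/\delta)^{Ck}$ labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
If $H(\theta,\lambda)=0$, all $h_i$ vanish. By homogeneity it remains to treat $\mathcal H=\{(h_i(\theta,\lambda))_i:H(\theta,\lambda)=1\}$. By Lemma~\ref{lem:sample}, it suffices to show that $\pi$ is $\tilde O(D_q)$-good for $\mathcal H$.

Let $v_i=\ip\theta{\xi_i}$ and $\tau=\lambda^{-1/p}$. Let $k_i$ and $\bar k$ be the gain and the envelope for the one-dimensional box $\Y$. Then
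\begin{equation}\label{eq:h}
h_i=\sup_{u_1,u_2\ge0,\ \pm}\Big\{\big(\pm v_i+g_i(\pm\beta,\tau u_1)+k_i(\pm\beta_0,2\tau u_2/\gamma)\big)_+^q-(u_1+u_2)^p\Big\}.
\end{equation}
Since $h_i\ge|v_i|^q$, we have $v\in B_E$. Take $(u_1,u_2)=(1,0)$ and the better sign. Claim~\ref{cl:gain} gives $h_i\ge(\bar g(\beta,\tau)/2)^q-1$ for \emph{every} $i$. As $H=1$, it follows that $\bar g(\beta,\tau)\le4$. In the same way $\bar k(\beta_0,2\tau/\gamma)\le4$.

The two gains in \eqref{eq:h} therefore sum to at most $8+4(u_1+u_2)$. Since $p>q$, this gives $h_i\le C(1+|v_i|^q)$. By Lemma~\ref{lem:res} and $n\pi_i\ge1/2$, condition (i) holds with $U_*=CD_q$.

For (ii), fix $U$ and $\delta$. Take the common refinement of the partition in Lemma~\ref{lem:res} and the partitions in Lemma~\ref{lem:gain} for $\X$ and for $\Y$, with $\bar u=n^C$. Because $U\le CD_q$, it has $\exp(\tilde O(D_q)/(U\delta^2))$ cells.

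Consider two queries in one cell, and mark the second with primes. Fix $i$, let $A=Un\pi_i\ge1/2$, and suppose $h_i\le A$. Then $|v_i|,|v_i'|\le2A^{1/q}$. Since $p>q$, the expression \eqref{eq:h} for $h_i'$ is negative unless $u_1+u_2\le CA^{1/p}$. In this range, raising $u_1$ and $u_2$ to at least $\delta$ does not lower the gains, and adds at most $C\delta A$ to the cost. Now replace the primed residual and gains by the unprimed ones. The base of the $q$-th power is at most $CA^{1/q}$, and it changes by at most $C\delta A^{1/q}$. Hence $h_i'\le h_i+C\delta A$.

It follows that $\min\{h_i',A\}\le\min\{h_i,A\}+C\delta A$, and this is trivial if $h_i>A$. Exchanging the two queries and rescaling $\delta$ proves (ii).
\end{proof}

\section{Applications and Extensions}

\subsection{Binary Classification}

Let $\Y=\{-1,1\}$ and $\ell(\theta,\xi)=L(y(\ip\beta x+\beta_0))$, where $L(z)=\max\{0,1-z\}$ or $L(z)=\ln(1+e^{-z})$. The adversary may move features and flip labels. Let $E$ now be the space of margin vectors, $v_i=y_i(\ip\beta{x_i}+\beta_0)$. The data are \textbf{$\mu$-complex} \cite{MSSW18} if $\sum_i(v_i)_+\le\mu\sum_i(-v_i)_+$ for all $v\in E$. This condition does not involve the adversary.

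\begin{theorem}\label{thm:class}
Let $\X$ be a bounded box, $p>1$ and $r=p/(p-1)$. For $\mu$-complex data, Algorithm~\ref{alg} with $q=1$ and $M=\tilde O(\mu^{2r+2}d/\epsilon^2)$ returns a global dual $\epsilon$-coreset for SVM, or for logistic regression, with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Since $L$ is nonincreasing,
\[
h_i=\sup_{u\ge0}\max\big\{L(v_i-g_i(-y_i\beta,u))-\lambda u^p,\ \ L(-v_i-g_i(y_i\beta,u))-\lambda(u+\gamma)^p\big\}.
\]
Put $\|v\|=\frac1n\sum_i|v_i|$, $e=\sup_{u\ge0}(\bar g(\beta,u)-\lambda u^p)$ and $S=1+\|v\|+e$. We have $h_i\le1+|v_i|+e$, so $H\le S$. We show that $\pi$ is $\tilde O(d)$-good for the vectors $h/S$, and that $S\le C\mu^{r+1}H$. The theorem then follows from Lemma~\ref{lem:sample} with accuracy $\epsilon/(C\mu^{r+1})$.

\emph{The distribution is good.} Divide the formula for $h_i$ by $S$, and measure distance in units of $\tau=(S/\lambda)^{1/p}$. This replaces $\theta$ by $\theta/S$, $\lambda$ by $1$, $\gamma$ by $\gamma'=\gamma/\tau$, and $L$ by $L_S(z)=L(Sz)/S$. After this change $v\in B_E$, $\bar g(\beta,\tau)\le2$ and $h_i\le1+|v_i|$. So (i) holds with $U_*=Cd$.

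For both losses, $L_S(z)$ is $1$-Lipschitz in $z$ and in $1/S\in(0,1]$. Since $p>1$ and $(u+\gamma')^p\ge u^p+\gamma'^p$, only $u\le C$ matters in either branch. Since $|v_i|\le n$, the second branch is negative once $\gamma'^p\ge Cn$, so we may cap $\gamma'$ at $(Cn)^{1/p}$. Both costs are then $Cn$-Lipschitz in $u$ and $\gamma'$, and restricting to $u\ge n^{-3}$ changes $h_i$ by at most $Cn^{-2}$.

Take the common refinement of the partitions in Lemmas~\ref{lem:res} and~\ref{lem:gain}, with $\bar u=n^3$. Refine it further by rounding $1/S$ and $\gamma'$ to multiples of $n^{-3}$. There are $\exp(\tilde O(d)/(U\delta^2))$ cells. Within a cell, $|h_i-h_i'|\le|v_i-v_i'|+C\delta\le C\delta Un\pi_i$. This proves (ii).

\emph{Comparison of $S$ and $H$.} We return to the original units. From $L(z)\ge(-z)_+$ we get $\|v\|\le(1+\mu)H$. From $L(z)\ge\ln2-|z|$ we get $\ln2\le H+\|v\|\le(2+\mu)H$. It remains to bound $e$.

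Let the $j$-th side of $\X$ have midpoint $c_j$ and length $l_j>0$. In this coordinate, point $i$ can move a distance $l_j(\frac12+z_{ij})$ in the direction that lowers its margin, where
\[
z_{ij}=\operatorname{sign}(\beta_j)\,y_i(x_{ij}-c_j)/l_j\in[-\tfrac12,\tfrac12].
\]
The vector $(-z_{ij})_i$ belongs to $E$. By $\mu$-complexity, $\frac1n\sum_iz_{ij}\ge-\frac12\cdot\frac{\mu-1}{\mu+1}$, so the mean of $\frac12+z_{ij}$ is at least $1/(1+\mu)$. Given $\Delta\in\X-\X$, move each point by $|\Delta_j|(\frac12+z_{ij})$ in coordinate $j$. This shows that $\frac1n\sum_ig_i(-y_i\beta,u)\ge\bar g(\beta,u)/(1+\mu)$. Using $L(z)\ge-z$, we obtain
\[
H+\|v\|\ge\sup_{u\ge0}\Big\{\frac{\bar g(\beta,u)}{1+\mu}-\lambda u^p\Big\}\ge\frac e{(1+\mu)^r}.
\]
The last step replaces $u$ by $u/(1+\mu)^{1/(p-1)}$ and uses concavity. Thus $S\le C\mu^{r+1}H$.
\end{proof}

\subsection{Regression on an Arbitrary Convex Support}

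On a general convex set, the gains at different points need not be comparable. Radius-free coresets still exist, because of the growth bound in Claim~\ref{cl:growth}.

\begin{theorem}\label{thm:convex}
Let $\Xi\subseteq\R^d$ be closed and convex, let $\dd$ come from any norm, and let $p>q$. For every dataset and every $\sigma>0$, $\ell_q$ regression has an $\epsilon$-coreset of size $\tilde O(d^{(r+1)/2}/\epsilon^2)$ for $\Theta=\R^d$.
\end{theorem}

The sampling distribution is a mixture of three kinds of scores. For functions $f_1,\dots,f_n$ and a vector $\alpha\ge0$, let $V(\alpha)=\{\theta:f_i(\theta)\le\alpha_i\text{ for all }i\}$. Let $\mathcal N(B,V)$ be the least number of translates of $V$ that cover $B$. Put $\Lambda=2\ln(2n)$.

\begin{lemma}[Scores]\label{lem:scores}
Let $f_1,\dots,f_n$ have the properties in Claim~\ref{cl:growth}, and suppose that $B=\{\sum_if_i\le1\}\subset\R^d$ is bounded. There are nonnegative vectors as follows.
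\begin{enumerate}
\item[(a)] A vector $\alpha$ with sum at most $4$, such that $\ln\mathcal N(B,tV(\alpha))\le1+2\Lambda d/t$ for all $t>0$.
\item[(b)] A vector $s$ with sum at most $2^rd^{\max\{1,r/2\}}$, such that $B\subseteq V(s)$.
\item[(c)] If $r<2$, for each integer $k\ge1$ a vector $\alpha^{(k)}$ with sum at most $2^{11}dk^{r-2}$, such that $\ln\mathcal N(B,2\Lambda V(\alpha^{(k)}))\le3k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Claim~\ref{cl:growth}, $\{F=0\}$ is a subspace. By convexity every $f_i$ is invariant under translation along it. After passing to the quotient, the sublevel sets of $F$ are bounded.

Consider the levels $T=2^j\sigma^p$ with $0\le j\le\lceil\log_2(1/\epsilon)\rceil$. For each level, apply Lemma~\ref{lem:scores} to the functions $f_i/(nT)$, using the powers of two $k\le2\sqrt d$ in (c). Normalize the $O(\log^2n)$ score vectors, average them, and let $\pi$ be the even mixture of this average and the uniform distribution.

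Let $D=d^{(r+1)/2}$. We claim that $\pi$ is $\tilde O(D)$-good for $\{(f_i(\theta)/T)_i:F(\theta)\le T\}$, for each $T$. Lemma~\ref{lem:sample} then gives $|F_W-F|\le\epsilon T/2$ on $\{F\le T\}$ for all levels at once. Whenever $F(\theta)\le\sigma^p/\epsilon$, the smallest level $T\ge F(\theta)$ is at most $2(\sigma^p+F(\theta))$. So Lemma~\ref{lem:level} finishes the proof, after rescaling $\epsilon$.

To prove the claim, fix $T$ and rename $f_i/(nT)$ as $f_i$. By (b), condition (i) holds with $U_*\lesssim d^{\max\{1,r/2\}}\le D$. If $f_i(\theta)\le U\pi_i$, $z\in V(U\pi)$ and $\delta\le1$, then convexity and growth give
\[
f_i(\theta+\delta z)\le f_i(\theta)+\delta f_i(\theta+z)\le f_i(\theta)+4^r\delta U\pi_i .
\]
So (ii) follows once we show that $\mathcal E:=\ln\mathcal N(B,\delta V(U\pi))\lesssim D/(U\delta^2)$.

Put $u=(\delta/2)^rU$. By the growth bound, $\delta V(U\pi)$ contains both $V(u\pi)$ and $u^{1/r}V(\pi)$. Hence (a) gives $\mathcal E\lesssim1+d/u^{1/r}$. The additive $1$ is harmless, since $U\lesssim D$. If $r\ge2$, then
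\[
d/u^{1/r}=2dU^{1-1/r}/(\delta U)\lesssim D/(\delta U),
\]
as required.

If $r<2$, it suffices to prove $\mathcal E\lesssim1+D/u$. By (c) and growth, there is $1\le\Gamma\lesssim1$ such that $\ln\mathcal N(B,V(u_k\pi))\le3k$ for $u_k=\Gamma dk^{r-2}$. If $u\le\Gamma d^{r/2}$, then $d/u^{1/r}=du^{1-1/r}/u\lesssim D/u$. Otherwise let $k$ be the least power of two with $u_k\le u$. Then $k\le2\sqrt d$ and $\mathcal E\le3k$. Either $k=1$, or $u<u_{k/2}\le2u_k$ and $k\le2\Gamma dk^{r-1}/u\lesssim D/u$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:convex} is a statement about size. We do not claim that its scores can be computed in time polynomial in $d$.
\end{remark}

\section{Lower Bounds}

Both constructions use a code $\mathcal A_k\subseteq\{\pm1\}^k$ with at least $e^{k/8}/2$ words, such that $|\ip ab|\le k/2$ for distinct words. It can be chosen greedily, because by Hoeffding's inequality each word excludes at most a fraction $2e^{-k/8}$ of the cube.

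\subsection{The Hypercube at and below the Threshold}

\begin{theorem}\label{thm:cube}
Let $\X=[0,1]^{3k}$, $\sigma>0$ and $n\le\min\{e^{k/8}/2,\ (\sqrt k/\sigma)^p\}$.
\begin{enumerate}
\item[(i)] For $\ell_q$ regression with $p\le q$ and $\Y=[-1,1]$, there is a dataset of $n$ points for which every $\frac1{16}$-coreset has size $n$.
\item[(ii)] For SVM or logistic regression with $p=1$ and even $n$, there is a $1$-complex dataset of $n$ points for which every $\frac1{16}$-coreset has size at least $n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a\in\mathcal A_k$ put $x_a=\frac12(\mathbf 1+(a,a,a))$ and $\beta_a=(2a,-a,-a)$. Then $\ip{\beta_a}{x_b}=0$ for all $a,b$, and $|\ip{\beta_a}x|\le2k$ on $\X$.

At the vertex $x_b$, each coordinate can move in only one direction. The coordinates whose move raises $\ip{\beta_a}x$ contribute $3k-\ip ab$ to $\|\beta_a\|_2^2$, and the others contribute $3k+\ip ab$. By the Cauchy--Schwarz inequality,
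\begin{equation}\label{eq:slope}
|\ip{\beta_a}x|\le\sqrt{7k/2}\;\|x-x_b\|_2\qquad\text{for all }x\in\X\text{ and }b\ne a .
\end{equation}
On the other hand, $x_a'=x_a-(a,0,0)$ lies in $\X$ at distance $\sqrt k$ from $x_a$, and $\ip{\beta_a}{x_a'}=-2k$.

(i) Take the points $(x_a,0)$ for $n$ codewords. As $t\to\infty$, the loss at $(t\beta_a,-1)$ divided by $t^q$ converges uniformly on $\Xi$ to $|\ip{\beta_a}x|^q$. So a coreset must also preserve the worst-case risk of this limit loss. Moving the mass $(\sigma/\sqrt k)^p\le1/n$ from $x_a$ to $x_a'$ gives
\[
R_{\sigma,p}\ge\sigma^p(2k)^{q-p}(4k)^{p/2}.
\]
If $W$ omits $x_a$, then \eqref{eq:slope} and $p\le q$ give $R^W_{\sigma,p}\le\sigma^p(2k)^{q-p}(7k/2)^{p/2}$. The ratio is at most $\sqrt{7/8}<15/16$.

(ii) Take both $(x_a,1)$ and $(x_a,-1)$ for $n/2$ codewords. These data are $1$-complex. The loss at $(t\beta_a,0)$ divided by $t$ converges uniformly to $(-y\ip{\beta_a}x)_+$. This is at most $|\ip{\beta_a}x|$, and it equals $2k$ at $(x_a',1)$. The same calculation with $p=q=1$ shows that $W$ must contain a copy of each $x_a$.
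\end{proof}

\subsection{Convex Supports above the Threshold}

\begin{theorem}\label{thm:convexlow}
Let $p>q$, $d\ge C$, $e^{-c\sqrt d}\le\epsilon\le c$ and $\sigma>0$. There is an instance of $\ell_q$ regression with a compact convex $\X$, $\Y=\{0\}$, the Euclidean metric, and
\[
n=\Theta\Big(\frac{d^{(r+1)/2}}{\epsilon^2\log(1/\epsilon)}\Big)
\]
points, for which every $\epsilon$-coreset has size more than $n/2$.
\end{theorem}

\begin{proof}
\emph{Step 1: any family of norms arises from a convex support.} Let $N_1,\dots,N_n$ be norms on $\R^{m-2}$, with dual norms $N_i^*$. Choose distinct unit vectors $c_i\in\R^2$ and a small $\eta>0$. Put $x_i=(c_i,0)$ and
\[
\X=\{(b,z)\in\R^2\times\R^{m-2}:\ \|b\|_2\le1,\ \ N_i^*(z)\le\eta(1-\ip b{c_i})\text{ for all }i\}.
\]
This set is compact and convex. Let $\beta=(0,\phi)$ with $\phi\ne0$, and put $\Phi_W(\phi)=\sum_iw_iN_i(\phi)^r$. For $x\in\X$ we have $|\ip\beta x|\le\eta N_i(\phi)\|x-x_i\|_2$. By H\"older's inequality,
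\begin{equation}\label{eq:holder}
R^W_{\sigma,p}\le(\eta\sigma)^q\,\Phi_W(\phi)^{q/r}.
\end{equation}

Conversely, choose $z_i$ with $N_i^*(z_i)=1$ and $\ip\phi{z_i}=N_i(\phi)$. The point $x_i+t(-c_i,\eta z_i)$ satisfies the $i$-th norm constraint with equality, and the other norm constraints are slack at $t=0$. So it lies in $\X$ for $0\le t\le t_0$, with $t_0>0$ independent of $\phi$. For small $\eta$, its distance from $x_i$ is at most $(1+\epsilon)t$. Move $x_i$ with
\[
t_i=\frac\sigma{1+\epsilon}\Big(\frac{N_i(\phi)^r}{\Phi_W(\phi)}\Big)^{1/p}.
\]
The norms are equivalent, so for small $\sigma$ we have $t_i\le t_0$ for all $W$ and $\phi$. This move respects the budget and attains \eqref{eq:holder} up to the factor $(1+\epsilon)^q$. Hence every $\epsilon$-coreset satisfies
\begin{equation}\label{eq:norms}
\Big|\sum_i(nw_i-1)N_i(\phi)^r\Big|\le C\epsilon\sum_iN_i(\phi)^r\qquad\text{for all }\phi .
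\end{equation}
Dilating the instance gives the same conclusion for any prescribed $\sigma$.

\emph{Step 2: the norms.} Let $k=\Theta(\sqrt d)$ be a prime with $k\ge2r$ and $k^2\le m-2$. Identify $k^2$ of the coordinates with $\mathbb F_k^2$. As in the designs of \cite{NW94}, let $I_1,\dots,I_T$ be the graphs of $T=\lfloor k^r\rfloor$ distinct polynomials of degree less than $\lceil r\rceil$. Each has $k$ elements, and any two share fewer than $r$.

Let $u$ be a power of two between $c_1/\epsilon^2$ and $2c_1/\epsilon^2$, for a small constant $c_1$. Let $g=\lfloor\ln|\mathcal A_k|/\ln(2u)\rfloor=\Theta(k/\log(1/\epsilon))$. Let $\mathcal S\subseteq\{\pm1\}^{gu}$ consist of all concatenations of $g$ signed rows of a $u\times u$ Hadamard matrix. Since $|\mathcal S|=(2u)^g\le|\mathcal A_k|$, we can assign distinct codewords $a_\chi$ to the vectors $\chi\in\mathcal S$. For $b\in[T]$ and $j\in[gu]$ define
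\[
N_{bj}(\phi)=\max\Big\{r\|\phi\|_\infty,\ \ \tfrac12\|\phi_{I_b}\|_1,\ \ \max_{\chi:\,\chi_j=1}|\ip{a_\chi}{\phi_{I_b}}|\Big\}.
\]
The number of norms is $n=Tgu$, as stated.

\emph{Step 3: half of the norms are needed.} Let $\phi_{b,\chi}$ equal $a_\chi$ on $I_b$ and zero elsewhere. At this vector, $N_{bj}$ is $k$ if $\chi_j=1$ and $k/2$ otherwise, while $N_{b'j}=r$ for $b'\ne b$. So the sum on the right of \eqref{eq:norms} is at most $(1+r^r)guk^r$. Apply \eqref{eq:norms} to $\phi_{b,\chi}$ and $\phi_{b,-\chi}$, and subtract. The other blocks cancel, and we get
\[
\Big|\sum_j\chi_j(nw_{bj}-1)\Big|\le C\epsilon\,gu\qquad\text{for all }b\text{ and }\chi .
\]

Suppose $W$ has size at most $n/2$. Then some block $b$ has at least $gu/2$ zero weights. Split this block into its $g$ segments of length $u$. On a segment with $z$ zero weights, the vector $(nw_{bj}-1)_j$ has Euclidean norm at least $\sqrt z$. By orthogonality, some signed Hadamard row has inner product at least $\sqrt z\ge z/\sqrt u$ with it. Concatenating these rows gives $gu/(2\sqrt u)\le C\epsilon gu$. This is false when $c_1$ is small.
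\end{proof}

\section{Conclusion}

For the linear models studied here, radius-free coresets of polynomial size exist in the worst case exactly when the order of the Wasserstein distance exceeds the growth exponent of the loss. On boxes with Euclidean feature cost, they come from the same sampling used without robustness. Our hidden constants grow as $p\downarrow q$, and we have not optimized the power of $\mu$. Other open questions are to compute the coresets of Theorem~\ref{thm:convex} efficiently, to find the optimal size on boxes under other norms, and to treat losses with two growth rates, such as the Huber loss.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Claim~\ref{cl:growth}}

The function $f_i$ is a supremum of even convex functions. It vanishes at $0$, and it is finite because $p>q$. Let $s=(2t)^{q/(p-q)}\ge1$, so that $(2st)^q=s^p=(2t)^r$. For $\zeta\in\Xi$, the point $\zeta'=\xi_i+(\zeta-\xi_i)/s$ lies in $\Xi$, and $\zeta=s\zeta'-(s-1)\xi_i$. Hence
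\[
|\ip{t\theta}\zeta|^q-\dd^p(\zeta,\xi_i)\le(2t)^r\Big(\max\{|\ip\theta{\zeta'}|^q,|\ip\theta{\xi_i}|^q\}-\dd^p(\zeta',\xi_i)\Big)\le(2t)^rf_i(\theta).
\]
Take the supremum over $\zeta$. \qed

\subsection{Proof of Claim~\ref{cl:gain}}

The first inequality holds because $\X-\X$ is symmetric and contains $\X-x_i$. For the second, let $b_j^+$ and $b_j^-$ be the distances from $x_{ij}$ to the ends of the $j$-th side, in the direction of $\beta_j$ and against it. If $\Delta\in\X-\X$, then $|\Delta_j|\le b_j^++b_j^-$, and so
\[
|\Delta_j|\le\min\{|\Delta_j|,b_j^+\}+\min\{|\Delta_j|,b_j^-\}.
\]
Multiply by $|\beta_j|$ and sum over $j$. When $\|\Delta\|_2\le u$, the two sums on the right are at most $g_i(\beta,u)$ and $g_i(-\beta,u)$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

Substituting $\lambda=t^{-q}$ in Proposition~\ref{prop:dual} gives $R^W_{\sigma,p}(\theta)=\inf_{t>0}\Psi_W(t)$, where $\Psi_W(t)=t^{-q}(\sigma^p+F_W(t\theta))$. Write $\Psi$ for uniform $W$. If $F(\theta)=0$, both risks vanish by Claim~\ref{cl:growth}.

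Otherwise choose $t_0$ with $F(t_0\theta)=\sigma^p/\epsilon$. On $(0,t_0]$ we have $\Psi_W\in(1\pm\epsilon)\Psi$. The function $t^{-q}F_W(t\theta)=H_W(\theta,t^{-q})$ is nondecreasing in $t$, and $t_0^{-q}\sigma^p\le\epsilon\Psi(t_0)$. So for $t\ge t_0$ we have $\Psi(t)\ge(1-\epsilon)\Psi(t_0)$ and $\Psi_W(t)\ge(1-2\epsilon)\Psi(t_0)$. With $I=\inf_{t\le t_0}\Psi(t)$, this gives
\[
(1-\epsilon)I\le R_{\sigma,p}(\theta)\le I,\qquad(1-2\epsilon)I\le R^W_{\sigma,p}(\theta)\le(1+\epsilon)I ,
\]
and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $z_i=h_i/(n\pi_i)$, so that $\E_\pi z=\frac1n\sum_ih_i\le1$. Before $W$ is normalized, $\sum_iw_ih_i$ is the sample mean of $z$. Put $\eta=\sqrt{K\log n/M}$, which lies in $[1/n,1/8]$.

Let $U_k=\min\{2^k,U_*\}$ for $k\ge0$, and $U_{-1}=0$. Then $z$ is the sum of the $O(\log n)$ layers $\varphi(z)=(\min\{z,U_k\}-U_{k-1})_+$. Fix a layer and write $U=U_k$. By Markov's inequality, $\varphi(z)$ is supported on a set of $\pi$-measure at most $2/U$.

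Let $\delta_j=2^{-j}$ for $0\le j\le J$, where $\eta\le\delta_J<2\eta$. Choose a representative in each cell of the partition for $(U,\delta_j)$, and let $z^j$ be the representative of $z$. With $\varphi(z^{-1})=0$,
\[
\varphi(z)=\sum_{j=0}^J\big(\varphi(z^j)-\varphi(z^{j-1})\big)+\big(\varphi(z)-\varphi(z^J)\big).
\]
The $j$-th difference is bounded by $3\delta_jU$ and has support of measure at most $4/U$. It ranges over at most $\exp(2K/(U\delta_j^2))$ vectors. Apply Bernstein's inequality with failure probability $2\exp(-CK\log n/(U\delta_j^2))$, and recall that $U\le K$. With probability at least $1-n^{-4}$, all these vectors have sampling error at most $C(\eta+\eta^2/\delta_j)\le C\eta$.

The last term is bounded in absolute value by $\delta_JU\mathbf 1_S$. Here $S=[n]$ if $k=0$, and $S=\{i:z_i^J\ge U/4\}$ otherwise. This majorant depends only on $z^J$, and it satisfies the same bounds as the $J$-th difference. Its mean is at most $4\delta_J$, so its sample mean is also $O(\eta)$.

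Summing over $j$ and over the layers gives a total error of $O(\eta\log^2n)$. Finally, the total mass is the sample mean of $1/(n\pi_i)\in[0,2]$. By Hoeffding's inequality it is $1\pm O(\eta)$ with probability at least $1-n^{-4}$. So the error after normalization is still $O(\eta\log^2n)\le\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:res}}

For $v\in B_E$ we have $\|\tilde v\|_{L_q(\omega)}\le1$. Let $P(t)$ be the least number of sets of $\ell_\infty$-diameter at most $t$ that cover these vectors $\tilde v$.

The dual Sudakov inequality \cite{PT86} states that a Euclidean unit ball is covered by $\exp(C(\E\|G\|)^2/t^2)$ balls of radius $t$ in any norm, where $G$ is a standard Gaussian vector. In the space $\{\tilde v:v\in E\}$ with the $L_2(\omega)$ inner product, \eqref{eq:lewis} gives $(\E\|G\|_\infty)^2\le Cd\log n$. So a subset of $L_2(\omega)$-diameter $\varrho$ splits into $\exp(C\varrho^2d\log n/t^2)$ sets of $\ell_\infty$-diameter at most $t$.

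If $q\ge2$, then $\|\tilde v\|_{L_2(\omega)}\le1$. Thus $\|\tilde v\|_\infty^q\le d^{q/2}$ and $\ln P(t)\le Cd\log n/t^2$.

If $q<2$, we use $\|\cdot\|_{L_2(\omega)}^2\le\|\cdot\|_{L_q(\omega)}^q\|\cdot\|_\infty^{2-q}$. With \eqref{eq:lewis} it gives $\|\tilde v\|_\infty^q\le d$, so $P(t)=1$ for large $t$. It also shows that a subset of $\ell_\infty$-diameter $2t$ has $\varrho^2\le4t^{2-q}$. Hence $\ln P(t)\le\ln P(2t)+Cd\log n/t^q$, and summing gives $\ln P(t)\le Cd\log n/t^q$.

In both cases take $t=c\,\delta U^{1/q}$. For $q\ge2$ use $U^{1-2/q}\le Cd^{q/2-1}$, and for $q<2$ use $\delta^q\ge\delta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:scores}}

We use two facts. First, let $b>0$, and let $N$ be the seminorm with unit ball $\{f_i\le b\}$. If $N(\theta)>0$, then $f_i(\theta/N(\theta))=b$. Convexity and growth therefore give
\begin{equation}\label{eq:gauge}
f_i(\theta)\ge2^{-r}b\min\{N(\theta),N(\theta)^r\}.
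\end{equation}
Second, let $Z$ be log-concave and let $A$ be symmetric and convex, with $\Pr[Z\in A]\ge3/4$. Borell's lemma \cite{Bor74} states that $\Pr[Z\notin tA]\le3^{-(t+1)/2}$ for $t\ge1$. So for $n$ such sets,
\begin{equation}\label{eq:borell}
\Pr[Z\in\Lambda A_i\text{ for all }i]\ge1/2 .
\end{equation}

\textbf{Part (a).} Let $Z$ be uniform on $B$, and let $\alpha_i=4\E f_i(Z)$. By Markov's inequality and \eqref{eq:borell}, the set $A=B\cap\Lambda V(\alpha)$ has at least half the volume of $B$. Put $t'=t/(2\Lambda)$. If points $\theta_l\in B$ have all their differences outside $tV(\alpha)$, the sets $\theta_l+t'A$ are disjoint subsets of $(1+t')B$. So there are at most $2(1+1/t')^d\le2e^{2\Lambda d/t}$ such points. A maximal family gives the cover.

\textbf{Part (b).} Let $s_i=\max_Bf_i$ be the sensitivity of $f_i$, attained at $\theta_i$, and omit the indices with $s_i=0$. Let $N_i$ have unit ball $\{f_i\le s_i\}$. Choose $a_i$ with $\ip{a_i}{\theta_i}=1$ and $|\ip{a_i}\cdot|\le N_i$. Put $\bar r=\max\{r,2\}$ and $S=\sum_is_i$. Since $N_i\le1$ on $B$, \eqref{eq:gauge} gives $\sum_is_i|\ip{a_i}{\theta_j}|^{\bar r}\le2^r$ for every $j$.

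The matrix $G_{ij}=\sqrt{s_is_j}\ip{a_i}{\theta_j}$ has rank at most $d$ and trace $S$. By H\"older's inequality,
\[
S^2\le d\|G\|_F^2\le d\cdot S\cdot(2^r)^{2/\bar r}S^{1-2/\bar r}.
\]
Hence $S\le2^rd^{\bar r/2}$.

\textbf{Part (c).} The packing argument of \cite{JLLS23} needs a density whose logarithm has small second differences. The functions $f_i$ need not have this property, so we replace them by extremal minorants that do.

\emph{The scores.} Let $\mathcal C_i$ be the set of even convex functions $\varphi$ with $\varphi(0)=0$ and
\[
\varphi(z+\theta)+\varphi(z-\theta)-2\varphi(z)\le2f_i(\theta)\qquad\text{for all }z,\theta .
\]
Its members satisfy $0\le\varphi\le f_i$. So $\mathcal C_i$ is convex, and it is compact under locally uniform convergence. Let $\|\cdot\|_B$ be the norm with unit ball $B$. Choose $\varphi_i\in\mathcal C_i$ to minimize
\[
\int e^{-\Phi(z)}\,dz,\qquad\text{where }\Phi=\|\cdot\|_B+k\sum_i\varphi_i .
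\]
A minimizer exists by dominated convergence. Let $Z$ have density proportional to $e^{-\Phi}$, and put $\tau_i=\E\varphi_i(Z)$. Differentiating along the segment from $\varphi_i$ to another member of $\mathcal C_i$ gives
\begin{equation}\label{eq:opt}
\E\varphi(Z)\le\tau_i\qquad\text{for all }\varphi\in\mathcal C_i .
\end{equation}
For $0<t<1$ we have $\Phi(tz)\le t\Phi(z)$, so $\E e^{(1-t)\Phi(Z)}\le t^{-d}$. Jensen's inequality and the limit $t\to1$ give $\E\Phi(Z)\le d$. Thus $\sum_i\tau_i\le d/k$. We set
\[
\alpha_i^{(k)}=2^{10}k^{r-1}\big(\tau_i+d/(nk)\big),
\]
which has the required sum. Let $N_i$ have unit ball $\{f_i\le\alpha_i^{(k)}\}$.

\emph{Shifts.} For $\theta\in B$, the second difference of $\Phi$ with step $\theta$ is at most $2(k+1)$. Since $\Phi$ is even, the inequality of arithmetic and geometric means gives, for every symmetric measurable set $A$,
\begin{equation}\label{eq:shift}
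\Pr[Z\in\theta+A]\ge e^{-k-1}\Pr[Z\in A].
\end{equation}

\emph{Packing.} Suppose that $\lceil e^{3k}\rceil$ points $\theta_l\in B$ have all their differences outside $2\Lambda V(\alpha^{(k)})$. For each pair choose an index $i$ and a vector $a$ with $|\ip a\cdot|\le N_i$ and $\ip a{\theta_l-\theta_{l'}}>2\Lambda$. Let $P_i$ be the set of vectors chosen with index $i$, so that $|P_i|\le e^{6k}$. Let $A_i=\{z:|\ip az|\le1\text{ for all }a\in P_i\}$.

For nonempty $P_i$, consider
\[
\psi(z)=\ln\Big(\frac1{|P_i|}\sum_{a\in P_i}\cosh(8k\ip az)\Big).
\]
This function is even, convex and nonnegative, and it vanishes at $0$. Outside $A_i$ it is at least $2k-\ln2\ge k$. Put $y=8kN_i(\theta)$. The first and second derivatives of $\psi$ in the direction $\theta$ are bounded by $y$ and $y^2$. Using $1\le r\le2$ and \eqref{eq:gauge}, its second difference with step $\theta$ is at most
\[
\min\{2y,y^2\}\le2\min\{y,y^r\}\le512\,k^rf_i(\theta)/\alpha_i^{(k)} .
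\]
So $\alpha_i^{(k)}\psi/(256k^r)\in\mathcal C_i$. By \eqref{eq:opt} and Markov's inequality,
\[
\Pr[Z\notin A_i]\le256\,k^{r-1}\tau_i/\alpha_i^{(k)}\le1/4 .
\]

By \eqref{eq:borell}, the set $A=\bigcap_i\Lambda A_i$ has probability at least $1/2$. The translates $\theta_l+A$ are disjoint, by the choice of the vectors $a$. Now \eqref{eq:shift} gives $e^{3k}e^{-k-1}/2\le1$, which is false for $k\ge1$. So a maximal separated family has at most $e^{3k}$ points, and it gives the cover. \qed

\end{document}
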